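# Known tastes and search deterrence under price commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olszewski and Zhang (2025) show that duopolists who commit to observable prices have an equilibrium with no discrimination against returning customers when visits are free. They find numerically that, for uniform valuations, it survives small costs of visiting. They conjecture the same result for a buyer who knows a component of her valuations in advance. We show that the conjecture fails in a covered Hotelling market in which the known component has at least twice the range of the unknown one. For every bounded distribution of the unknown component, and every positive cost low enough for comparison shopping, both sellers charge returning customers more in every equilibrium, pure or mixed. If the distribution is log-concave and its support ends sufficiently many standard deviations above its mean, this surcharge stays bounded away from zero as the cost vanishes. For two-point distributions in which the high value is very likely, the surcharge is close to half the range of the unknown component at all small positive costs.

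## 1 Introduction

Shoppers seldom start from complete ignorance. A family looking for a house knows which neighborhood it prefers, and a driver replacing a car usually has a favorite brand. A visit reveals the rest. A seller who recognizes its visitors can discourage them from looking further by offering a buy-now discount or, equivalently, by adding a surcharge for those who leave and come back.

Armstrong and Zhou (2016) show that sellers use such policies when buyers discover them only on arrival. Olszewski and Zhang (2025) argue that public commitment removes them. If visits are free and one seller posts a single price, the buyer starts there, so the other seller's surcharge is never paid. For uniform valuations, they prove that no other symmetric pure-strategy equilibrium exists.

To study costly visits, Olszewski and Zhang give buyers different travel costs. For uniform valuations they reach two conclusions. Discrimination in symmetric pure-strategy equilibria vanishes with the cost, and numerical analysis indicates that a nondiscriminatory equilibrium exists at small costs. They also describe an alternative model, based on Choi, Dai and Kim (2018), in which the buyer knows one component of each valuation up front. They conjecture that it leads to the same result (their Section 5.1).

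We solve a version of this alternative model and obtain lower bounds on discrimination. The known components come from a Hotelling line, their range is at least twice that of the unknown components, and the market is covered. The following three results apply to all equilibria, including asymmetric and mixed ones, and an equilibrium always exists.

First, uniform pricing is an equilibrium when visits are free, but at no positive cost that permits comparison shopping. This holds for every bounded distribution of the unknown component, including the uniform one. Surcharges are at least proportional to the cost when the cost is small, and this order cannot be improved in general.

Second, surcharges need not vanish with the cost. They stay bounded away from zero for every log-concave distribution whose support ends sufficiently many standard deviations above its mean. The nondiscriminatory equilibrium at zero cost is then not a limit of equilibria with costly visits.

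Third, surcharges can be large. If the unknown component takes two values and the high one is very likely, they are close to half of its range at all small positive costs.

The intuition is as follows. A surcharge deters some buyers from searching and drives away others who would have returned. When known tastes are evenly spread, these two effects on sales cancel. A seller therefore cares only about the revenue from the surcharge itself. Any positive cost gives buyers a reason to start at their favorite seller, so a small surcharge raises some revenue. This surcharge in turn gives the opponent room for its own. Since buyers differ in how likely they are to return to each seller, a slight undercut need not attract many first visits, and the two surcharges can sustain each other.

Section 2 introduces the model, and Section 3 solves the two-point example. Section 4 treats general distributions, and Section 5 treats vanishing costs. Section 6 concludes. Two lemmas are proved in the Appendix.

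### 1.1 Literature review

The closest paper is Olszewski and Zhang (2025), from which we take the timing, the pricing policies and the question. The argument for zero cost in Remark 1 is theirs. The analysis of buy-now discounts, including the buyer's stopping rule, is due to Armstrong and Zhou (2016), where the policies do not direct search.

Choi, Dai and Kim (2018) and Haan, Moraga-González and Petrikaitė (2018) study price-directed search with known and unknown components of valuations; see also Armstrong (2017). Ding and Zhang (2018) study it with binary matches. In these papers each seller posts one price, so the rule of Weitzman (1979) gives the order of visits. That rule does not apply when returning is costly.

A surcharge resembles the price of an add-on. In the benchmark discussed by Ellison (2005), add-on revenue is competed away through the base price. Here it is not, because a lower base price does not increase the number of returning customers. Finally, the undercutting in our example resembles that in Shilony (1977).

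## 2 Model

Two sellers $i=1,2$ with zero production costs face a buyer who wants one unit. She values product $i$ at $a_i+z_i$. The known components are
$$a_1=a+t(1-x),\qquad a_2=a+tx,$$
where $x$ is uniform on $[0,1]$ and is her private information. The match values $z_1,z_2$ are independent of each other and of $x$. They have a common distribution $F$ with mean $\mu$. The smallest point of its support is $0$ and the largest is $1$. Throughout, we assume that
$$t\ge 2\qquad\text{and}\qquad a\ge 2t+15 .$$

The sellers simultaneously and publicly commit to a first-visit price $p_i\ge0$ and a return price $p_i+d_i$. We call $d_i\in[0,1]$ the *surcharge*. When visits are costly, a surcharge of $1$ or more is never paid, so $d_i=1$ represents an exploding offer.

The buyer then chooses whom to visit first. Each visit costs $c$ and reveals the match value, and returning is free. After the first visit she can buy at the first-visit price or visit the other seller. After the second visit she can buy there at the first-visit price, or go back and pay the return price. She can leave the market at any time.

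Unless stated otherwise, $0<c<\mu$. If $c\ge\mu$, a buyer facing equal uniform prices never gains from a second visit. An *equilibrium* is a subgame perfect equilibrium. Sellers may randomize, and the buyer may break ties in any measurable way.

### 2.1 Discussion of the known component

The bound on $a$ ensures that the buyer always buys in equilibrium. The substantive assumption is that known tastes are dispersed and evenly spread. Some buyers are then sure to prefer one seller, while others want to compare. The zero-cost model of Olszewski and Zhang corresponds to $a=t=0$, and we make no claim about small $t$. Choi, Dai and Kim take the known components to be independent across sellers. Proposition 3 shows that the conjecture fails in that specification too.

### 2.2 Search and first-visit prices

Suppose that $p_1,p_2\le a-1$, so that the buyer never leaves without buying. Call $\delta=(a_1-p_1)-(a_2-p_2)$ the *advantage* of seller 1, and let $\varphi(y)=E(z_1-y)^+$.

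We measure the buyer's loss relative to learning both match values on her first visit. Suppose she starts at seller 1, whose surcharge is $d$. Buying at once loses $\varphi(\delta+z_1)$. Continuing costs $c$, and if product 1 turns out to be better she must either pay $d$ or forgo it. Her expected loss is therefore
$$L(\delta,d)=E_{z_1}\min\Big\{\varphi(\delta+z_1),\;c+E_{z_2}\min\{d,(\delta+z_1-z_2)^+\}\Big\}.\tag{1}$$
She starts at seller 1 if $L(\delta,d_1)<L(-\delta,d_2)$, and at seller 2 if the opposite inequality holds.

Define $r(d)$ by $\varphi(r(d))=c+d$. Since $E\min\{d,(y-z_2)^+\}=d+\varphi(y)-\varphi(y-d)$, she strictly prefers to continue exactly when $\delta+z_1-d<r(d)$. For all but countably many $\delta$, she thus returns with probability
$$\rho(\delta,d)=\Pr\{z_2<\delta+z_1-d<r(d)\}.$$
A plan that is optimal under one surcharge is feasible under another. Hence, for $d'<d$,
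$$(d-d')\rho(\delta,d)\le L(\delta,d)-L(\delta,d')\le(d-d')\rho(\delta,d').\tag{2}$$
In particular, $\rho$ is nonincreasing in $d$. Also, $\varphi(r)\le1-r$ gives $r(d)+d\le1$, so
$$\rho(\delta,d)\le\rho_0(\delta):=\Pr\{z_2<\delta+z_1<1\},\qquad\int\rho_0(\delta)\,d\delta=1-\mu.\tag{3}$$
Both probabilities vanish for $|\delta|\ge1$. Define
$$R(d,d')=\int\rho(\delta,d)\,\mathbf 1\{L(\delta,d)\le L(-\delta,d')\}\,d\delta .$$
Up to the factor $1/(2t)$, this is the mass of buyers who return to a seller with surcharge $d$ when its opponent has surcharge $d'$ and loses all ties. It is nondecreasing in $d'$ and at most $1-\mu$.

**Lemma 1.** *An equilibrium exists. In every equilibrium, $p_1=p_2=t$ with probability one, and seller $i$'s expected profit is $t/2+\pi_i/(2t)$, where*
$$\pi_i=\max_{d}\;d\,E\,R(d,d_{-i}).$$
*Its surcharge attains this maximum with probability one.*

We call $\pi_i$ the seller's *surcharge revenue*. Intuitively, the probability of buying from seller 1 is the derivative of the buyer's payoff with respect to $\delta$. Total sales therefore depend only on the payoffs of the two extreme buyers, and these buyers never search. The proof is in the Appendix.

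**Remark 1.** When $c=0$, the uniform price $t$ is an equilibrium. Against a uniform price, the buyer obtains her full-information payoff by starting with the seller who posts it. So she never pays a deviator's surcharge, and Claim 1 in the Appendix shows that $t$ is the best first-visit price.

## 3 Example (two match values)

Let $z_i=1$ with probability $q\ge1/2$, and $z_i=0$ otherwise. Write $b=q-c$.

**Proposition 1.**

*(a) If $c\ge(1-q)^2$, then $d_1=d_2=b/2$ in every equilibrium.*

*(b) If $q\ge7/8$, then for every $c\in(0,q)$, every equilibrium satisfies*
$$E\big[(d_1-b/2)^2+(d_2-b/2)^2\big]\le3(1-q).$$

*(c) If $q=1/2$, then $d_1,d_2\le8c$ with probability one in every equilibrium.*

For instance, let $q=0.9$, $c=0.01$ and $t=2$. Each seller charges $2$ on the first visit and $2.445$ upon return, which is a buy-now discount of 18%. The bound in part (b) does not depend on $c$. Intuitively, a buyer who starts at her favorite seller returns only after two bad matches. If she starts at the other seller, one bad match can suffice. When bad matches are rare, a seller must undercut very deeply to change her order of visits.

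**Proof:** Put $\varepsilon=1-q$, $K=q/\varepsilon$, and
$$T(d)=Kd+qc/\varepsilon^2,\qquad\psi(d)=d(b-d)^+,\qquad\psi^*=b^2/4 .$$

**Step 1: Revenues.** For $0<\delta<1$, formula (1) gives
$$L(\delta,d)=\varepsilon\min\{q(1-\delta),\,c+\varepsilon d,\,c+\varepsilon\delta\},$$
$$L(-\delta,d)=\varepsilon c+q\min\{q\delta,\,c+\varepsilon d,\,c+\varepsilon(1-\delta)\}.$$

Consider the buyers who favor a given seller. We have $\rho(\delta,d)=\varepsilon^2$ if $d<\delta<1-(c+\varepsilon d)/q$, and $\rho(\delta,d)=0$ otherwise. This interval has length $(b-d)^+/q$. On it, $L(\delta,d)=\varepsilon c+\varepsilon^2d$, and $\varepsilon^2d$ is smaller than both $q^2\delta$ and $q\varepsilon(1-\delta)$. Hence $L(\delta,d)\le L(-\delta,d')$ if and only if $d\le T(d')$.

Now consider the buyers who favor the opponent. We have $\rho(-\delta,d)=q\varepsilon$ if $(c+\varepsilon d)/q<\delta<1-d$, and $\rho(-\delta,d)=0$ otherwise. On this interval, $L(-\delta,d)=\varepsilon(c+\varepsilon T(d))$. This is at most $L(\delta,d')$ if and only if
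$$T(d)\le d'\qquad\text{and}\qquad T(d)\le\delta\le1-(c+\varepsilon T(d))/q .$$
The last interval has length $(b-T(d))^+/q$ and, up to endpoints, lies inside the preceding one. Therefore
$$\frac q{\varepsilon^2}\,dR(d,d')=\psi(d)\mathbf 1\{d\le T(d')\}+Kd\,(b-T(d))^+\mathbf 1\{T(d)\le d'\}.\tag{4}$$
The second term is at most $\psi(T(d))$. In the rest of the proof, revenues are measured in the units of (4). Since $T(0)>0$, equilibrium revenues are positive, and so $d_i<b$ with probability one.

If $c\ge\varepsilon^2$, then $T(0)>b$ and (4) equals $\psi(d)$. This proves (a).

**Step 2: A lower bound on revenue.** Let $q\ge7/8$, so that $K\ge7$. Let $m$ be the lowest point in the supports of the two surcharges, and say it belongs to seller 1. Put $y=T(m)$. Each seller can secure $\psi(\min\{y,b/2\})$. We claim that this is at least $(1-2/K)\psi^*$, and we may assume that $y<b/2$.

Note that $\psi(T(d))\ge(K/2)\psi(d)$ whenever $T(d)\le b/2$. Let $S=\Pr\{d_2\ge y\}$. Taking best responses of seller 1 that approach $m$, we get
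$$\psi(y)\le\pi_1\le\psi(m)+\psi(y)S\le\psi(y)(2/K+S).$$
Thus $S\ge1-2/K$. By posting $y'=\min\{T(y),b/2\}$, seller 1 earns at least $\psi(y')S$. It follows that
$$\psi(y)\ge\frac{S}{S+2/K}\,\psi(y')\ge(1-2/K)\psi(y').$$
If $T(y)\le b/2$, this gives $1\ge K/2-1$, which is false. So $y'=b/2$, and the claim follows.

**Step 3: Part (b).** Let $\Sigma$ be the sellers' total revenue given $(d_1,d_2)$, and let $W=\sum_i(d_i-b/2)^2$. By Step 2, $E(2\psi^*-\Sigma)\le b^2/K\le\varepsilon$. It suffices to show that $W\le3(2\psi^*-\Sigma)$.

If $d_1<T(d_2)$ and $d_2<T(d_1)$, then $2\psi^*-\Sigma=W$. Otherwise, say $T(d_1)\le d_2$, so that $d_1\le b/K$. The buyers who favor seller 2 then pay at most $\psi^*$ in total. This includes the case $T(d_1)=d_2$, in which the sellers share the same interval of buyers. Hence
$$2\psi^*-\Sigma\ge\psi^*-\psi(d_1)=(d_1-b/2)^2\ge\psi^*/2\ge(d_2-b/2)^2/2,$$
which gives the required inequality.

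**Step 4: Part (c).** Here $K=1$ and $T(d)=d+2c$. Suppose that the highest point in the two supports exceeds $8c$ and belongs to seller 1. Take a best response $d>8c$ that is less than $2c$ below this point. It earns $d(b-d)S$, where now $S=\Pr\{d_2\ge d-2c\}>0$. The surcharge $d-4c$ earns at least $2(d-4c)(b-d)S$, which is more. ∎

## 4 Results for $c>0$

We now allow any distribution $F$. Let
$$\gamma(\delta)=\Pr\{z_1-\delta<1\}-\Pr\{z_1+\delta<1\},$$
which is positive for $\delta>0$, and let
$$\kappa(F)=\sup_{k>0}\;\frac{k}{1-\mu}\int_0^1\rho_0(\delta)\,\mathbf 1\{k\rho_0(\delta)<\gamma(\delta)\}\,d\delta.\tag{5}$$

**Proposition 2.** *For every $F$ and every $c\in(0,\mu)$ there is $\underline d(c)>0$ such that, in every equilibrium, both surcharges are at least $\underline d(c)$ with probability one, and both sellers earn positive surcharge revenue. Moreover,*
$$\liminf_{c\to0}\underline d(c)/c\ge\kappa(F)>0.$$

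For the uniform distribution, $\rho_0(\delta)=(1-\delta^2)/2$ and $\gamma(\delta)=\delta$ on $[0,1]$. Taking $k=1$ gives $\kappa(F)\ge2(\sqrt2-1)/3$. Thus, at small costs, every equilibrium surcharge exceeds $c/4$. By Proposition 1(c), no bound of a larger order than $c$ holds for all distributions.

**Proof:** Each seller can secure $\underline\pi=\sup_d dR(d,0)$, while a surcharge $d$ earns at most $d(1-\mu)$. So we take $\underline d(c)=\underline\pi/(1-\mu)$ and show that it is positive.

We have $L(\delta,0)=E\min\{\varphi(\delta+z_1),c\}$. Let $\delta>0$. On the event $z_1>r(0)$, which has positive probability, $\varphi(z_1+\delta)$ is smaller than both $c$ and $\varphi(z_1-\delta)$. Since $\varphi$ is nonincreasing,
$$L(\delta,0)<L(-\delta,0)\qquad\text{for all }\delta>0.\tag{6}$$
As $d\downarrow0$, we have $L(\delta,d)\to L(\delta,0)$ and $\rho(\delta,d)\to\rho(\delta,0)$. By Fatou's lemma,
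$$\liminf_{d\downarrow0}R(d,0)\ge\int_0^1\rho(\delta,0)\,d\delta=E\big(r(0)-\max\{z_1,z_2\}\big)^+>0.\tag{7}$$
The last inequality holds because $c<\mu$ implies $r(0)>0$. Hence $\underline\pi>0$.

Now fix $k>0$ and let $c\to0$. Then $r(0)$ and $r(kc)$ tend to $1$, so $\rho(\delta,0)$ and $\rho(\delta,kc)$ tend to $\rho_0(\delta)$. Also, $L(\delta,0)/c\to\Pr\{\delta+z_1<1\}$. By (2),
$$\frac{L(\delta,kc)-L(-\delta,0)}{c}\to k\rho_0(\delta)-\gamma(\delta).$$
Fatou's lemma, applied to $R(kc,0)$, gives the bound $\kappa(F)$. This bound is positive because the integral in (5) tends to $\int_0^1\rho_0>0$ as $k\to0$. ∎

The failure of uniform pricing does not come from the negative correlation of Hotelling tastes.

**Proposition 3.** *Suppose instead that $a_1$ and $a_2$ are independent and uniform on $[a,a+t]$, with $t\ge4$. For every $F$ and every $c\in(0,\mu)$, there is no equilibrium in which both sellers post the same uniform price.*

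**Proof:** Suppose that both post $p$. The buyer's payoff is convex and symmetric in $(a_1,a_2)$, and its partial derivatives are the purchase probabilities almost everywhere. So each seller sells with probability at most $1/2$.

If $p\ge a+t+1$, profits are zero and the price $1$ is a profitable deviation. If $2t+4<p<a+t+1$, the price $p-t-2$ attracts every buyer and is profitable. Hence $p\le2t+4$, and the buyer always buys.

Up to a term that depends only on $a_2-p_2$ and constants, her payoff is
$$V(\delta)=E\max\{\delta+z_1,z_2\}-\mu-\min\{L(\delta,d_1),L(-\delta,d_2)\}.\tag{8}$$
Each search plan yields a payoff that is affine in $\delta$, with slope equal to the probability of buying from seller 1. Thus $V$ is convex, and $V'$ equals that probability almost everywhere. Also, $V(\delta)=\delta^+$ for $|\delta|\ge1$.

The density of $a_1-a_2$ is $h(\delta)=(t-|\delta|)^+/t^2$. A price cut raises sales at the rate $\int h\,dV'\ge h(1)$. Since no cut is profitable, $ph(1)\le1/2$. For $t\ge4$ this implies $p<t-1$.

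Let seller 1 add a small surcharge $d$. Then $V(\delta)$ falls by some $\ell_d(\delta)\in[0,d]$. By (2) and (6), $\ell_d$ vanishes outside $(0,1)$, and $\ell_d(\delta)/d\to\rho(\delta,0)$ on $(0,1)$. Integrating by parts, sales change by $\int\ell_dh'$. We multiply this by $p$, add the surcharges collected, and divide by $d$. The result tends to
$$\int_0^1\rho(\delta,0)\,[h(\delta)+ph'(\delta)]\,d\delta=\int_0^1\rho(\delta,0)\,\frac{t-\delta-p}{t^2}\,d\delta ,$$
which is positive by (7). ∎

## 5 Results for $c\to0$

We return to Hotelling tastes. Proposition 2 leaves open the possibility that uniform pricing is a good approximation at small costs. Proposition 1(b) rules this out for some discrete distributions. Our main result rules it out for a class of log-concave ones.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $F$ have a log-concave density and standard deviation $\sigma$, and suppose that $1-\mu\ge C\sigma$. Then there are $\bar c,d^*,\pi^*>0$, depending only on $F$, such that for every $c\in(0,\bar c)$ and every equilibrium, both surcharges are at least $d^*$ with probability one and both surcharge revenues are at least $\pi^*$.*

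The hypothesis holds for $F(z)=1-(1-z)^j$ with $j\ge C$. After rescaling, it also holds for normal, logistic and exponential distributions truncated far enough out. We do not optimize $C$, and the value given by the proof is large.

Intuitively, a seller who raises a small surcharge loses first visits at two margins. One consists of buyers who weigh its surcharge against the opponent's. The other consists of buyers with a strong taste for the seller, who weigh its surcharge against the cost of an extra visit. The hypothesis separates these two groups. Log-concavity then implies that the two losses together are smaller than the gain from the customers who stay.

**Proof:** Let $G$ be the distribution function of $z_1-z_2$, let $\nu$ be the median of $F$, and let $A=E(z_1-z_2)^+$. For $D\in\{F,G\}$ and $u\in(0,1)$, define
$$I_D(u)=D'(D^{-1}(u)),\qquad\Phi_D(u)=\int D(s)\mathbf 1\{D(s)<u\}\,ds=\int_0^u\frac{s\,ds}{I_D(s)},$$
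$$M_D(u)=\Phi_D(u)-\frac{u^2(1-u)}{I_D(u)} .$$
The last function is a marginal revenue, since for $\lambda>0$,
$$\frac{\partial}{\partial k}\Big[k\,\Phi_D\Big(\frac{\lambda}{\lambda+k}\Big)\Big]=M_D\Big(\frac\lambda{\lambda+k}\Big).\tag{9}$$

**Step 1: Consequences of log-concavity.** The following lemma is proved in the Appendix.

**Lemma 2.** *If $F$ has a log-concave density, then for all $u\in(0,1)$ and $\delta\ge0$:*

*(a) $M_G(u)\ge\big[1-8/\pi^2-4(1/2-u)^+\big]A$ and $M_F(u)\ge-3A/16$.*

*(b) $\Phi_F'(u)$ and $\Phi_G'(u)$ are at most $4A/(1-u)$. Also, $\Phi_G(1/2)=A$ and $\Phi_F(1/2)\ge A/8$.*

*(c) Each of $G(-\delta)$, $F(\nu-\delta)$ and $1-F(\nu+\delta)$ is at most $e^{-\delta/(4A)}$.*

Put
$$H=1-\nu,\qquad n=H/A,\qquad X=n^4,\qquad\omega=e^{-n/8}.$$
Since $A\le\sigma$ and $|\nu-\mu|\le\sigma$, we have $n\ge C-1$. Below, the constants in $O(\cdot)$ are absolute, and $o(1)$ is bounded by a function of $n$ alone that tends to zero. We take $C$ large enough for the inequalities below that are asserted for large $n$.

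By Lemma 2(c), $R\le1-\mu\le(n+4)A$. Since $F$ is continuous,
$$\rho_0(\delta)=G(\delta)-[1-F(1-\delta)]=F(1-\delta)-G(-\delta),\qquad\gamma(\delta)=F(1+\delta)-F(1-\delta).\tag{10}$$

Fix an equilibrium. Let $m$ be the lowest point in the supports of the two surcharges, and say it belongs to seller 1. By Proposition 2, $m>0$. Put $y=c/m$.

**Step 2: If $c$ is small, then $y\le X$.** For $\delta>H$ we have $\rho_0(\delta)<1/2<\gamma(\delta)$. By (10) and Lemma 2,
$$\int_H^\infty\rho_0\ge\Phi_F(1/2)-4A\omega\ge(1/8-4\omega)A .$$
Taking $k=1$ in (5) gives $\kappa(F)\ge(1/8-4\omega)/(n+4)$, which exceeds $1/X$ for large $n$. By Proposition 2, $m\ge c/X$ for all $c$ below some $\bar c$ that depends only on $F$.

**Step 3: Returning customers when $m$ is small.** The density of $F$ is bounded, and $r(d)\to1$ as $c+d\to0$. So $\rho(\delta,d)\to\rho_0(\delta)$ uniformly in $\delta$. Likewise, $L(\delta,0)/c$ lies between $F(r(0)-\delta)$ and $F(1-\delta)$, and converges uniformly to the latter. Choose $d^*\in(0,1/X)$ so that both errors are at most $\omega$ whenever $c,d\le Xd^*$.

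Suppose that $c<\bar c$ and $m\le d^*$. We claim that for all $k,\lambda\in[1,X]$,
$$R(km,\lambda m)=\Phi_G\Big(\frac\lambda{\lambda+k}\Big)+\Phi_F\Big(\frac y{y+k}\Big)+o(1)A.\tag{11}$$
By Step 2, $c\le Xd^*$. So (2) gives
$$\frac{L(\delta,km)-L(-\delta,\lambda m)}{m}=k\rho_0(\delta)-\lambda\rho_0(-\delta)-y\gamma(\delta)+O(X\omega).\tag{12}$$
We apply (10) and Lemma 2(c) in three regions.

- If $|\delta|\le H/2$, then $\rho(\delta,km)=G(\delta)+O(\omega)$, and (12) equals $(k+\lambda)G(\delta)-\lambda+O(X\omega)$.
- If $H/2<\delta\le2H$, then $\rho(\delta,km)=F(1-\delta)+O(\omega)$, and (12) equals $(k+y)F(1-\delta)-y+O(X\omega)$.
- The remaining values of $\delta$ contribute $O(A\omega)$ to $R$. Indeed, $\rho_0(\delta)\le\min\{G(\delta),F(1-\delta)\}$, and both $\int_{-\infty}^{-H/2}G$ and $\int_{2H}^\infty F(1-\delta)\,d\delta$ are at most $4A\omega$.

In the first region, the seller is visited first when $G(\delta)$ is below the threshold $\lambda/(\lambda+k)$, and second when it is above, up to an error $O(X\omega)$ in the threshold. In the second region, the same holds for $F(1-\delta)$ and $y/(y+k)$.

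Both thresholds are at most $X/(X+1)$. For large $n$, the perturbed thresholds are thus at most $1-1/(2X+2)$. This is less than $1-\omega$, and hence less than both $G(H/2)$ and $F(1-H/2)$. So the boundary $H/2$ does not cut off either of the integrals defining $\Phi_G$ and $\Phi_F$.

By Lemma 2(b), the errors in the thresholds change these integrals by $O(X^2\omega A)$. The errors in the integrands contribute $O(\omega H)=O(n\omega A)$. Since $X^2\omega=n^8e^{-n/8}\to0$, this proves (11).

**Step 4: A profitable deviation.** Still assuming $m\le d^*$, take a best response $k_1m$ of seller 1 with $1\le k_1\le1.0005$. Let $k_2=1.001$. Consider the lottery that posts $Xm$ with probability $n^{-2}$, and $k_2m$ otherwise. We show that it earns strictly more than $k_1m$ against every surcharge $\lambda m$ with $\lambda\ge1$. All revenues below are divided by $m$.

Suppose first that $\lambda\le X$. For $k\in[k_1,k_2]$ we have $\lambda/(\lambda+k)>0.49975$. By Lemma 2(a),
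$$M_G\Big(\frac\lambda{\lambda+k}\Big)+M_F\Big(\frac y{y+k}\Big)\ge\Big(1-\frac8{\pi^2}-0.001-\frac3{16}\Big)A>0.0009A .$$
By (9) and (11), the lottery gains at least
$$0.0005\cdot0.0009\,A-o(1)A-n^{-2}k_2(n+4)A,$$
which is positive for large $n$.

Suppose next that $\lambda>X$. Since $R$ is nondecreasing in its second argument, (11) shows that the lottery earns at least
$$n^{-2}X\,R(Xm,Xm)\ge n^2(1-o(1))A.$$
The surcharge $k_1m$ earns at most $2(n+4)A$, which is less for large $n$.

This contradicts the optimality of $k_1m$. Hence $m>d^*$ whenever $c<\bar c$.

**Step 5: Revenue.** The function $\rho_0$ is continuous, and $\rho_0(0)=1/2$. After reducing $d^*$ and $\bar c$ if necessary, there is $\delta_1>0$ such that $\rho(\delta,d^*)\ge1/4$ whenever $|\delta|\le\delta_1$ and $c<\bar c$. For $0<\delta\le\delta_1$, (2) and (6) give
$$L(\delta,d^*/4)\le L(-\delta,0)+d^*/4\le L(-\delta,d^*).$$
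So the surcharge $d^*/4$ earns at least $\pi^*=d^*\delta_1/16$. ∎

**Remark 2.** If surcharges were banned, the proof of Lemma 1 would still give the price $t$. Every type of buyer would be weakly better off, and her search would maximize total surplus. Consumer surplus would rise by at least $(\pi_1+\pi_2)/(2t)$, because she could follow her old plan without paying surcharges. Under the hypothesis of Proposition 4, this gain stays bounded away from zero as $c\to0$. Public commitment is therefore no substitute for a ban in this market.

## 6 Conclusion

Competition for first visits does not eliminate buy-now discounts when buyers have dispersed and evenly spread known tastes and the market is covered. Uniform pricing is then an equilibrium at zero cost but at no small positive cost. For the distributions in Proposition 4, it is not even a limit of equilibria. Thus the two ways of making buyers heterogeneous that Olszewski and Zhang consider lead to different conclusions.

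Two questions remain open. We have not determined whether surcharges vanish with the cost when match values are uniform. Nor have we found the least dispersion of known tastes at which uniform pricing breaks down.

## 7 Appendix

### 7.1 Proof of Lemma 1

**Step 1: Existence.** Simon and Zame (1990) prove the following. Suppose that strategy spaces are compact and metric, and that the payoff correspondence is bounded and upper hemicontinuous, with nonempty, compact and convex values. Then some measurable selection from it has a mixed equilibrium.

All first-visit prices above $a+t+1$ are equivalent, so we may take the strategy spaces to be $[0,a+t+2]\times[0,1]$. Describe a randomized search plan by the probabilities of its finitely many outcomes, as functions of $(x,z_1,z_2)$. The plans form a convex and weak\* compact set. The buyer's payoff and both profits are linear in the plan, and jointly continuous in the plan and the prices. By the maximum theorem, the profits generated by optimal plans form a correspondence with the required properties. A selection from it is a tie-breaking rule for the buyer.

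**Step 2: The market is covered.** If seller 1 posts a uniform price, every buyer with $\delta>1$ and $a_1-p_1>c$ buys from it. The uniform price $1/2$ therefore earns a positive profit. So equilibrium profits are positive, and equilibrium prices are bounded.

Let $P$ be the highest point in the supports of the first-visit prices, and say it belongs to seller 1. Suppose that $P>2t+14$, and take a best response with $p_1>\max\{2t+14,\,P-1/5\}$.

Given $p_2$, let $x_0$ be the largest location at which $\delta\ge-1$ and $a_1+1\ge p_1$, with $x_0=0$ if there is none. Buyers beyond $x_0$ do not buy from seller 1, so it earns at most $(p_1+1)x_0$. Also, $x_0\le(t+6/5)/(2t)\le4/5$.

Put $\tau=2+2t/5$, and consider the uniform price $p_1-\tau$. If $x_0>0$, every buyer with $x<x_0+1/5$ now has an advantage above $1$ and a known surplus above $c$. The deviation thus earns at least $\frac54(p_1-\tau)x_0>(p_1+1)x_0$. Since profits are positive, $x_0>0$ with positive probability, and we have a contradiction. Hence $P\le2t+14\le a-1$.

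**Step 3: Profits and ties.** Let $\Delta=p_2-p_1$, so that $\delta$ is uniform on $[\Delta-t,\Delta+t]$. Recall the function $V$ in (8). It is convex, it equals $\delta^+$ for $|\delta|\ge1$, and its derivative is the probability of buying from seller 1. If seller 1 wins all ties for the first visit, its profit multiplied by $2t$ is
$$p_1\big[V(\Delta+t)-V(\Delta-t)\big]+d_1\int_{\Delta-t}^{\Delta+t}\rho(\delta,d_1)\mathbf 1\{L(\delta,d_1)\le L(-\delta,d_2)\}\,d\delta.\tag{13}$$
Under any other rule, (13) is an upper bound. The seller can approach it by lowering a positive surcharge slightly. By (2), this breaks in its favor every tie at which $\rho>0$ and does not lower $\rho$, while $V$ changes continuously. Therefore, in equilibrium, seller 1 obtains the maximum of the expectation of (13) over $p_1\le a-1$ and $d_1$, and its policy attains this maximum with probability one.

**Step 4: First-visit prices.**

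**Claim 1.** *Fix $d_1$ and the opponent's policy.*

*(i) Where $p_1>t$ and $\Delta<\min\{1,p_1-t\}$, expression (13) is nonincreasing in $p_1$, and strictly decreasing if sales are positive.*

*(ii) Where $p_1<t$ and $-\Delta<\min\{1,t-p_1\}$, it is strictly increasing in $p_1$.*

In case (i), $\Delta-t<-1$. So the second term of (13) is nonincreasing in $p_1$, and the first equals $p_1V(u)$ with $u=\Delta+t$. Its derivative is $V(u)-p_1V'(u)$. If $u>1$, this equals $u-p_1<0$. If $u<1$, convexity gives $V(u)\le2V'(u)$, and the assertion follows from $p_1>2$.

In case (ii), $\Delta+t>1$, so the second term is nondecreasing in $p_1$. Since $V(\Delta-t)\le(\Delta-t+1)^+\le\Delta^+$, the derivative of the first term is at least $\Delta+t-\Delta^+-p_1>0$. This proves the claim.

If the highest point in the supports of the prices exceeded $t$, part (i) would give a profitable price cut from a best response near that point. If the lowest point were below $t$, part (ii) would give a profitable increase. Hence $p_1=p_2=t$ with probability one, and (13) becomes $t^2+d_1R(d_1,d_2)$. ∎

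### 7.2 Proof of Lemma 2

We use two standard facts. The difference of independent variables with log-concave densities has a log-concave density (Prékopa, 1973). If $D$ has a log-concave density, then $I_D$ is positive and concave on $(0,1)$ (Bobkov, 1996). Concavity gives
$$2\min\{u,1-u\}\,I_D(1/2)\le I_D(u)\le2I_D(1/2).\tag{14}$$

Let $g_0=G'(0)=\int(F')^2=\int_0^1I_F$. By symmetry, $I_G\le I_G(1/2)=g_0$. By Jensen's inequality, $I_F(1/2)\ge g_0$. Moreover,
$$A=\int_{-\infty}^0G=\Phi_G(1/2),\qquad A=\int F(1-F)=\int_0^1\frac{s(1-s)}{I_F(s)}\,ds .$$
The Cauchy–Schwarz inequality gives
$$Ag_0\ge\Big(\int_0^1\sqrt{s(1-s)}\,ds\Big)^2=\frac{\pi^2}{64}>\frac18.\tag{15}$$

*Part (b).* By (14) and (15), $\Phi_D'(u)=u/I_D(u)\le1/(2(1-u)g_0)\le4A/(1-u)$. By (14), $\Phi_F(1/2)\ge1/(16I_F(1/2))$ and $A\le1/(2I_F(1/2))$. Hence $\Phi_F(1/2)\ge A/8$.

*Part (c).* By (14) and (15), the hazard rate of $G$ is at least $1/(4A)$ to the right of zero. So $G(-\delta)=1-G(\delta)\le\frac12e^{-\delta/(4A)}$. By independence, each of $\frac12F(\nu-\delta)$ and $\frac12(1-F(\nu+\delta))$ is at most $G(-\delta)$.

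*Part (a), first inequality.* If $u\ge1/2$, then
$$\Phi_G(u)\ge A+\frac{u^2-1/4}{2g_0},\qquad\frac{u^2(1-u)}{I_G(u)}\le\frac{u^2}{2g_0}.$$
If $u<1/2$, then (14) gives
$$\Phi_G(u)\ge A-\frac{1/2-u}{2g_0},\qquad\frac{u^2(1-u)}{I_G(u)}\le\frac1{8g_0}.$$
In both cases, $M_G(u)\ge A-1/(8g_0)-(1/2-u)^+/(2g_0)$. Now apply (15).

*Part (a), second inequality.* Fix $u$, and let $J(s)=\alpha(1-s)+\beta s$ be a supporting line of $I_F$ at $u$. Then $\alpha,\beta\ge0$, $J\ge I_F$ and $J(u)=I_F(u)$. Define
$$N(s)=\frac{s^2(1-s)}{J(s)}-\int_0^s\frac{v\,dv}{J(v)}.$$
Then $-M_F(u)\le N(u)$. By Jensen's inequality,
$$A\ge\int_0^1\frac{s(1-s)}{J(s)}\,ds\ge\frac1{6J(1/2)} .$$
It thus suffices to prove that $N(u)\le1/(32J(1/2))$. By homogeneity we may assume that $J(1/2)=1$, that is, $\alpha+\beta=2$.

Suppose that $\alpha\le\beta$. Then $J$ is nondecreasing, so $N(u)\le u^2(1/2-u)/J(u)$. This is nonpositive for $u\ge1/2$. For $u<1/2$ we have $J(u)\ge2u$, and so $N(u)\le u(1/2-u)/2\le1/32$.

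Suppose that $\alpha>\beta$, and put $\theta=\beta/\alpha$, so that $\alpha=2/(1+\theta)$. We have $N(0)=0$ and $\alpha(1-s)\le J(s)\le\alpha$. Therefore
$$N'(s)=\frac s{J(s)}\Big(1-2s-\frac{\beta s}{J(s)}\Big)\le\frac{s\,(1-(2+\theta)s)^+}{\alpha(1-s)} .$$
Substituting $v=(2+\theta)s$ and using $s\le v/2$, we obtain
$$N(u)\le\frac{1+\theta}{2(2+\theta)^2}\int_0^1\frac{v(1-v)}{1-v/2}\,dv\le\frac{3-4\ln2}{8}<\frac1{32}.\qquad∎$$
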